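\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclarePairedDelimiter{\ang}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\AVar}{AVar}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}

\title{Which proper scoring rules can be improved in every model?\\
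The efficiency order via Stein operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when one smooth proper scoring rule is at least as efficient as another in every parametric model.
At each density, the Stein operator of the better rule must be a resolvent transform of that of the worse rule.
Whether such transforms come from a scoring rule depends on the Nijenhuis torsion of the Stein operator.
We obtain an obstruction on general sample spaces and, under a rank condition, a necessary and sufficient criterion on finite ones.
It follows that the log score is the only rule that improves on score matching in every model.
The same holds for pseudolikelihood and ratio matching with at least three variables.
In contrast, the Brier, density power, pseudo-spherical, and noise contrastive scores are each improved by an explicit one-parameter family of strictly proper rules.
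We also identify all rules on a finite space that satisfy the second Bartlett identity in every model.
\end{abstract}

\section{Introduction}

Consider a sample $X_1,\dots,X_n$ from a member of a parametric family $\{p_\theta\}$, and the estimator
\[
\hat\theta\in\underset{\theta}{\arg\min}\sum_{i=1}^n S(X_i,p_\theta)
\]
defined by a proper scoring rule $S$.
The log score gives maximum likelihood.
Some other rules are used because they avoid the normalizing constant; these include pseudolikelihood \citep{Besag1975}, score matching \citep{Hyvarinen2005}, and ratio matching \citep{Hyvarinen2007}.
Others are used because they resist outliers \citep{Basu1998,Fujisawa2008}.
All of them pay a price in variance.
A rule is meant to serve for many models, so it is natural to ask whether another rule pays less in all of them.

\citet{NagaiYano2026b} attached a Stein operator to each rule in a wide class and used it to characterize the models in which the rule loses nothing.
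That result compares a rule with maximum likelihood.
It does not compare two inefficient rules, nor does it say whether an inefficient rule can be improved.

In this paper, we answer these two questions.
We say that $S'$ \emph{dominates} $S$ if its asymptotic covariance matrix is at most that of $S$ in every model.
We call $S$ \emph{maximal} if it is dominated only by itself and by the log score, up to equivalence.
Let $K$ and $B$ be the Stein operators of $S$ and $S'$, with the sign that makes them positive.
Our results are as follows.
\begin{enumerate}
\item Domination is equivalent to $B(aK+b)=K$ and $\norm{1-aB}\le1$, for scalars $a,b$ that may depend on the density (Theorem~\ref{thm:order}).
Thus every Stein estimator is joined to maximum likelihood by a canonical path along which the variance decreases in all models at once.
\item This path need not consist of scoring rules.
We give an obstruction that involves only $K$ (Theorem~\ref{thm:obstruction}), and an exact criterion on finite spaces (Theorem~\ref{thm:criterion}).
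\item Score matching and its higher-order local relatives are maximal, as are pseudolikelihood and ratio matching with at least three variables (Theorems~\ref{thm:local} and~\ref{thm:jump}).
The competitor may be nonlocal and may use the normalizing constant.
The Brier, density power, pseudo-spherical, and noise contrastive scores are not maximal (Theorem~\ref{thm:explicit}).
\item On a finite space, a rule satisfies the second Bartlett identity in every model if and only if it is the log score of a maximum likelihood fit in an affine family (Theorem~\ref{thm:calibrated}).
These rules are the building blocks of the torsion-free case of our criterion.
\end{enumerate}

\subsection{Related work}

\paragraph{Efficiency of scoring rules}
The asymptotic theory of minimum score estimators is that of unbiased estimating equations \citep{Godambe1960,Dawid2016}.
Particular pairs of rules have been compared: ratio matching and pseudolikelihood by \citet{Marlin2011}, and two density-based robust estimators by \citet{Jones2001}.
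\citet{Koehler2023} and \citet{Pabbaraju2023} bounded the variance of score matching through Poincar\'e inequalities.
Closest to our question is \citet{NagaiYano2026a}, who reduced the variance of score matching by adding Stein moment conditions with weights fitted to the model at hand.
We ask for improvements that are fixed before the model is chosen.

\paragraph{Least squares}
At one density on a finite space, our variance formula is that of weighted least squares with weight matrix $K$ and white noise.
In that language, \citet{Kruskal1968} characterized full efficiency and \citet{Bloomfield1975} found the worst-case loss.
\citet{Bryan2024} compared weighted with ordinary least squares over all designs, using scalar summaries of the covariance.
Theorem~\ref{thm:order} concerns the full matrix order and allows unbounded operators.
Its proof uses an elementary case of local linear dependence of operators \citep[see][]{Bresar1999}.
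The integrability problem that arises when the density varies has no counterpart in least squares.

\paragraph{Geometry and likelihood}
The torsion used below is due to \citet{Nijenhuis1951}.
Its role in preserving closed forms under functions of an operator is classical; see \citet{Bolsinov2022} for the theory.
Maximum likelihood fits over convex sets satisfy an exact likelihood-ratio inequality, which appears in entropy splitting \citep{Csiszar1990} and in the theory of e-values \citep{Larsson2025}.
This is the easy direction of Theorem~\ref{thm:calibrated}; our contribution is the converse.

\subsection{Organization}
Section~\ref{sec:prelim} defines the Stein operator of a rule and the efficiency order.
Section~\ref{sec:main} contains the comparison theorems, and Section~\ref{sec:calibrated} treats the Bartlett identity.
Section~\ref{sec:examples} applies the theory to the standard rules.
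The longer proofs are in the appendix.

\section{Preliminaries}
\label{sec:prelim}

In this section, we fix the setting and express the loss of efficiency as a distance in $L^2$.

\subsection{Notation}

Let $(\X,\mu)$ be a $\sigma$-finite measure space with a probability density $p_0>0$.
The space $\F$ of test functions is either $L^\infty(\mu)$, or $\R+C_c^\infty(\R^k)$ when $\X=\R^k$ carries Lebesgue measure and $p_0$ is smooth.
For a density $p$ and $f\in\F$, put $p_f\coloneqq pe^f/\int pe^f\,\dd\mu$.
We work on the convex set $\PP\coloneqq\{(p_0)_f\mid f\in\F\}$.
If $\X$ is finite, $\mu$ is counting measure and $\PP$ is the open simplex; in this case $\PP$ may also be replaced by any convex open subset.

The spaces $L^2(p)$, $p\in\PP$, have equivalent norms.
We write $\ang{\cdot,\cdot}$ and $\norm{\cdot}$ for the inner product and norm at the density under discussion, and $\Pi_V$ for the orthogonal projection onto $V$.
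The centered elements of $\F$ form a dense subspace $\F_p$ of the space $L^2_0(p)$ of centered functions.

A map $\Phi$ on $\PP$ is \emph{smooth} if $\theta\mapsto\Phi(p_{\theta_1f_1+\dots+\theta_df_d})$ is $C^\infty$ near $0$ for all $p\in\PP$ and $f_1,\dots,f_d\in\F$.
We set $D_f\Phi(p)\coloneqq\frac{\dd}{\dd t}\Phi(p_{tf})|_{t=0}$.
These derivatives commute, and $D_1=0$.

\subsection{Scoring rules and their Stein operators}

All scoring rules $S(x,p)$ in this paper are smooth, in the sense that $q\mapsto S(\cdot,q)-S(\cdot,p)$ is a smooth map into $L^2(p)$.
The rule is \emph{proper} if $\E_p[S(X,q)-S(X,p)]\ge0$ for all $p,q\in\PP$, and \emph{strictly proper} if equality forces $q=p$.
The rules $S$ and $cS+k(x)$, with $c>0$, are \emph{equivalent}.
Define
\[
K_pf\coloneqq-D_fS(\cdot,p),\qquad \Omega_p(f,g)\coloneqq D_f(K_pg)=\Omega_p(g,f).
\]
For the rules of \citet{NagaiYano2026b}, their Theorem~2 shows that $-K_p$ is their Stein operator.
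We use the same name for $K_p$, and usually omit the subscript.
For the log score, $Kf=f-\E_p[f]$.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item If $S$ is proper, then $K$ maps $\F$ into $L_0^2(p)$ and is symmetric and positive semidefinite.
Moreover, for $f\in\F_p$ and $g,h\in\F$,
\begin{equation}
\label{eq:codazzi}
\ang{\Omega(f,g),h}+\E_p[fh\,Kg]=\ang{\Omega(f,h),g}+\E_p[fg\,Kh].
\end{equation}
\item Let $\F=L^\infty(\mu)$, and let $f\mapsto S(\cdot,p_f)-S(\cdot,p)$ be continuously Fr\'echet differentiable with values in $\F$.
If $\E_p[K_pf]=0$ and $\ang{f,K_pf}\ge0$ for all $p$ and $f$, then $S$ is proper.
It is strictly proper if the inequality is strict for nonconstant $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1): The first-order condition for propriety is $\E_p[K_pg]=0$.
Applying $D_f$ gives
\begin{equation}
\label{eq:meanOmega}
\ang{f,Kg}=-\E_p[\Omega(f,g)],
\end{equation}
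which is symmetric in $f$ and $g$.
The second-order condition gives $\ang{f,Kf}\ge0$.
Applying $D_f$ to $\E_p[hK_pg]=\E_p[gK_ph]$ gives \eqref{eq:codazzi}.

(2): Let $q_t\coloneqq(1-t)p+tq$ and $f_t\coloneqq(q-p)/q_t$.
Since $p=(1-tf_t)q_t$, the derivative of $\E_p[S(X,q_t)-S(X,p)]$ is $t\E_{q_t}[f_tK_{q_t}f_t]$.
Integrate over $t\in[0,1]$.
\end{proof}

A \emph{positive Stein operator} at $p$ is any symmetric linear map $K\colon\F\to L_0^2(p)$ with $\ang{f,Kf}>0$ for nonconstant $f$.
It need not come from a scoring rule.
A proper rule is \emph{nondegenerate} if all its Stein operators are positive.
We impose the following condition on the rule to be improved, but not on its competitors.

\begin{assumption}
\label{asm:stein}
$K\F\subset\F$, and $K\F$ is dense in $L_0^2(p)$.
\end{assumption}

The second part is the $L^2$ form of the requirement that Stein's identity characterize $p$.
For a proper rule it implies nondegeneracy, because $\ang{f,Kf}=0$ gives $f\perp K\F$ by the Cauchy--Schwarz inequality.
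On a finite space, every positive Stein operator satisfies Assumption~\ref{asm:stein}.

\subsection{The efficiency order}

Take a model passing through $p$ with linearly independent Fisher scores $s_1,\dots,s_d\in\F_p$, and let $V$ be their span.
Every finite-dimensional $V\subset\F_p$ arises from an exponential family.
The minimum score estimator solves $\sum_iK_{p_\theta}[\nabla_\theta\log p_\theta](X_i)=0$.
Its asymptotic variance is the sandwich matrix \citep{Dawid2016}
\[
\AVar_K\coloneqq G^{-1}\Sigma G^{-1},\qquad G_{jl}\coloneqq\ang{s_j,Ks_l},\qquad\Sigma_{jl}\coloneqq\ang{Ks_j,Ks_l}.
\]
We take this as the definition for every positive Stein operator.
For $v=\sum_jc_js_j$, the vector $Gc$ has entries $\ang{v,Ks_l}$, and $\Sigma$ is the Gram matrix of the functions $Ks_l$.
Hence
\begin{equation}
\label{eq:loss}
c^\top\AVar_K^{-1}c=\norm{\Pi_{KV}v}^2=c^\top Ic-\dist(v,KV)^2,
\end{equation}
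where $I$ is the Fisher information matrix.

\begin{definition}
A positive Stein operator $B$ \emph{dominates} $K$ if $\AVar_B\preceq\AVar_K$ in every model through $p$.
A nondegenerate proper rule $S'$ \emph{dominates} $S$ if its Stein operator dominates that of $S$ at every $p\in\PP$.
The rule $S$ is \emph{maximal} if every such $S'$ is equivalent to $S$ or to the log score.
\end{definition}

By \eqref{eq:loss}, $B$ dominates $K$ if and only if $\dist(v,BV)\le\dist(v,KV)$ whenever $v\in V$.

\section{Main results}
\label{sec:main}

In this section, we first compare Stein operators at one density, and then let the density vary.

\subsection{Comparison of Stein operators}

The following theorem describes all operators that dominate a given one.

\begin{theorem}
\label{thm:order}
Let $K$ and $B$ be positive Stein operators at $p$, and let $K$ satisfy Assumption~\ref{asm:stein}.
The following are equivalent:
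\begin{enumerate}
\item $B$ dominates $K$;
\item $\AVar_B\preceq\AVar_K$ in every exponential family through $p$ with $d\le2$;
\item there are $a,b\in\R$ such that, for all $f\in\F_p$,
\begin{equation}
\label{eq:resolvent}
B(aK+b)f=Kf,\qquad\norm{f-aBf}\le\norm{f}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
$(3)\Rightarrow(1)$: Given $v\in V$, write $v=Kw+e$ with $w\in V$ and $\norm{e}=\dist(v,KV)$.
Then $av+bw\in V$, and
\begin{equation}
\label{eq:residual}
v-B(av+bw)=e-aBe.
\end{equation}
Thus $\dist(v,BV)\le\norm{e}$.
The implication $(1)\Rightarrow(2)$ is trivial.

$(2)\Rightarrow(3)$: For nonzero $w\in\F_p$, take $V\coloneqq\spn\{w,Kw\}$.
The function $Kw$ lies in $V\cap KV$, so it also lies in $BV$.
Since $B$ is injective on $\F_p$, there is a linear map $M\colon\F_p\to\F_p$ with
\[
BMw=Kw,\qquad Mw\in\spn\{w,Kw\}\qquad(w\in\F_p).
\]

\emph{Case 1: every element of $\F_p$ is a finite sum of eigenfunctions of $K$.}
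Each eigenfunction of $K$ is one of $M$, so $M$ acts as a scalar $m(\lambda)$ on the eigenspace of $\lambda$.
Taking for $w$ a sum of three eigenfunctions shows that any three points $(\lambda,m(\lambda))$ are collinear.
Hence $M=aK+b$, and $B$ acts on that eigenspace as $\beta(\lambda)\coloneqq\lambda/(a\lambda+b)$.
If $K$ has one eigenvalue, we may take $b=0$, and then $aB=1$ on $\F_p$.
Otherwise, let $e,e'$ be unit eigenfunctions with eigenvalues $\lambda\ne\lambda'$, and let $V$ be spanned by $v=e'+\varepsilon e$.
As $\varepsilon\downarrow0$,
\[
\frac{\dist(v,BV)}{\dist(v,KV)}\to\left|\frac{1-\beta(\lambda)/\beta(\lambda')}{1-\lambda/\lambda'}\right|=|1-a\beta(\lambda)|.
\]
So $|1-a\beta(\lambda)|\le1$ for every eigenvalue $\lambda$, which gives \eqref{eq:resolvent}.

\emph{Case 2: Case 1 fails.}
As $K$ is symmetric, there is $w_0\in\F_p$ such that $w_0,Kw_0,K^2w_0,\dots$ are linearly independent.
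Choose $a,b$ so that $M_0\coloneqq M-aK-b$ annihilates $w_0$.
If $w_0,Kw_0,w,Kw$ are linearly independent, then
\[
M_0w=M_0(w_0+w)\in\spn\{w,Kw\}\cap\spn\{w_0+w,K(w_0+w)\}=\{0\}.
\]
This applies to $w=K^2w_0+tf$ for any $f\in\F_p$ and all small $t$.
Hence $M_0=0$.

Now fix $e\in\F_p$ and put $r\coloneqq e-aBe$.
Choose a nonzero $w\in\spn\{K^jw_0\mid j\ge0\}$ such that $Bw$ and $BKw$ are orthogonal to $r$.
Then $w$ and $Kw$ are linearly independent, and so are their images under $B$.
Let $v_\varepsilon\coloneqq Kw+\varepsilon e$ and $V_\varepsilon\coloneqq\spn\{w,v_\varepsilon\}$.
The calculation in \eqref{eq:residual} gives
\[
\varepsilon\dist(r,BV_\varepsilon)=\dist(v_\varepsilon,BV_\varepsilon)\le\dist(v_\varepsilon,KV_\varepsilon)\le\varepsilon\norm{e}.
\]
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ yields $\norm{r}\le\norm{e}$.
\end{proof}

On a finite space, condition (3) says that $B=K(aK+b)^{-1}$ on $\F_p$, where $(a,b)\ne(0,0)$, $a\ge0$, and $b\ge-a\lambda_{\min}/2$.
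Here $\lambda_{\min}$ is the least eigenvalue of $K$ on $\F_p$.
Note that $B=K+c$ with $c>0$ is not of this form once $K$ has three distinct eigenvalues on $\F_p$.
Adding a multiple of the log score to such a rule therefore increases some asymptotic variance in some model.

\begin{remark}[Comparison with \citet{NagaiYano2026b}]
Their Stein score is the centered solution $\psi$ of $K\psi=s$, where $s$ is a Fisher score.
They show that a rule is efficient exactly when the Stein scores and the Fisher scores have the same span.
By \eqref{eq:resolvent}, the Stein score of a dominating rule is $as+b\psi$.
A uniform improvement must therefore combine every Stein score with its Fisher score, using the same two weights throughout.
\end{remark}

The next corollary gives the path to maximum likelihood.

\begin{corollary}
\label{cor:path}
Let $K$ be as in Theorem~\ref{thm:order}, let $\bar K$ be its Friedrichs extension in $L_0^2(p)$, and let $\lambda_*\ge0$ be the bottom of the spectrum of $\bar K$.
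Put $K^{(t)}\coloneqq\bar K(1+t\bar K)^{-1}$ and $J_t\coloneqq\AVar_{K^{(t)}}^{-1}$.
In every model, $J_t$ increases to $I$ as $t\uparrow\infty$, and
\[
I-J_t\preceq(1+t\lambda_*)^{-2}(I-J_0).
\]
\end{corollary}

\begin{proof}
For $0\le t<u$, apply \eqref{eq:residual} to $K^{(t)}$ and $B=K^{(u)}$, with $a=u-t$ and $b=1$.
The right-hand side is $(1+t\bar K)(1+u\bar K)^{-1}e$, which gives the monotonicity and the bound.
Finally, $v-tK^{(t)}v=(1+t\bar K)^{-1}v\to0$, because $\bar K$ has dense range and is therefore injective.
\end{proof}

\begin{remark}[Connection to contrastive divergence]
Suppose $-\bar K$ generates a Markov process $(Y_u)$.
Then $tK^{(t)}f(x)=f(x)-\E[f(Y_\tau)\mid Y_0=x]$, where $\tau$ is an independent exponential time of mean $t$.
This is the estimating function of contrastive divergence \citep{Hinton2002}, with the simulation noise averaged out.
No other law of $\tau$ on $(0,\infty)$ improves on every reversible generator.
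Indeed, any three positive numbers are eigenvalues of $K$ for a product of three two-state chains.
Theorem~\ref{thm:order} then forces $\lambda/(1-\E[e^{-\lambda\tau}])$ to be affine in $\lambda$, so $\tau$ is exponential.
\end{remark}

Much of this rigidity remains if we ask for domination only up to a constant factor.
The proof is given in Appendix~\ref{app:constants}.

\begin{proposition}
\label{prp:constants}
Let $K$ and $B$ be as in Theorem~\ref{thm:order}, with $B$ not a multiple of $K$.
Suppose $\AVar_B\preceq C\AVar_K$ for some $C<\infty$ and all models with $d\le2$.
Then $B$ is bounded.
If, in addition, $\lambda_*>0$, then $\AVar_B\preceq C'I^{-1}$ for some $C'<\infty$ and all models.
\end{proposition}

\subsection{Comparison of scoring rules}

Operators $B_p$ come from a scoring rule only if $D_f(B_pg)$ is symmetric in $f$ and $g$.
For the operators in Theorem~\ref{thm:order}, this symmetry is governed by
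\[
N(v,w)\coloneqq\Omega(Kv,w)-\Omega(Kw,v).
\]
This is the Nijenhuis torsion of the field $p\mapsto K_p$.
It has mean zero by \eqref{eq:meanOmega}.
The following lemma is the main calculation of the paper.

\begin{lemma}
\label{lem:torsion}
Let $S$ be proper.
Suppose that, for every $p$, the operator $K_p$ satisfies Assumption~\ref{asm:stein} and is not a scalar on $\F_p$.
Let $S'$ dominate $S$.
Then the coefficients $a,b$ in \eqref{eq:resolvent} are uniquely determined smooth functions of $p$.
With $M\coloneqq aK+b$, they satisfy
\begin{equation}
\label{eq:key}
ab\,N(v,w)=(D_{Mv}b)Kw+(D_{Mv}a)K^2w-(D_{Mw}b)Kv-(D_{Mw}a)K^2v
\end{equation}
for $v,w\in\F_p$.
If $ab$ vanishes on all of $\PP$, then $S'$ is equivalent to $S$ or to the log score.
\end{lemma}

\begin{proof}
Let $B$ and $\Omega'$ be the Stein operator of $S'$ and its derivative.
Since $B$ is symmetric,
\begin{equation}
\label{eq:weak}
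\E_q\bigl[(a(q)K_qw+b(q)w)\,B_qh\bigr]=\E_q[h\,K_qw]\qquad(q\in\PP;\ w,h\in\F).
\end{equation}
Fix $p$ and a function $w\in\F_p$ such that $w$ and $K_pw$ are linearly independent.
Taking $h=K_pw$ and $h=w$ gives two linear equations for $(a(q),b(q))$ with smooth coefficients.
At $q=p$, their matrix is the Gram matrix of $(K_pw,w)$ for $\ang{\cdot,B\,\cdot}$, so it is nonsingular.
This proves uniqueness and smoothness.

Now let $w$ be arbitrary, and apply $D_f$ to \eqref{eq:weak} at $p$, with $f\in\F_p$.
By \eqref{eq:codazzi} for $S'$ and the identity $BMw=Kw$,
\[
\ang{\Omega'(f,h),Mw}+\E_p[f\,Mw\,Bh]=\ang{\Omega'(f,Mw),h}+\E_p[fh\,Kw].
\]
The differentiated equation therefore reduces to
\[
\ang{a\Omega(f,w)+(D_fa)Kw+(D_fb)w,\,Bh}+\ang{\Omega'(f,Mw),h}=\ang{\Omega(f,w),h}.
\]
Put $f=Mv$ and subtract the same equation with $v$ and $w$ exchanged.
The terms in $\Omega'$ cancel, and $\Omega(Mv,w)-\Omega(Mw,v)=aN(v,w)$.
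We obtain
\[
\ang{a^2N(v,w)+Z,\,Bh}=a\ang{N(v,w),h},
\]
where $Z\coloneqq(D_{Mv}a)Kw+(D_{Mv}b)w-(D_{Mw}a)Kv-(D_{Mw}b)v\in\F$.
Replacing $h$ by $Mh$ gives $\ang{Z,Kh}=ab\ang{N(v,w),h}$ for all $h\in\F$.
Thus $abN(v,w)=KZ$, which is \eqref{eq:key}.

Suppose $ab\equiv0$.
The functions $a$ and $b$ never vanish together, and any two densities are joined by finitely many arcs $t\mapsto p_{tf}$.
By continuity, $a\equiv0$ or $b\equiv0$.
In the first case, $B=K/b$.
In the second, $aBh-h$ is orthogonal to $K\F$, so $Bh=h/a$ on $\F_p$.
In both cases $B=cK^\circ$, where $c>0$ is smooth and $K^\circ$ is the Stein operator of $S$ or of the log score.
Symmetry of second derivatives gives $(D_fc)K^\circ g=(D_gc)K^\circ f$.
Since $K^\circ$ is injective on $\F_p$ and $\dim\F_p\ge2$, the function $c$ is constant.
Integrating along arcs finishes the proof.
\end{proof}

Where $ab\ne0$, equation \eqref{eq:key} says that
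\begin{equation}
\label{eq:criterion}
N(v,w)=\eta_1(v)Kw+\eta_2(v)K^2w-\eta_1(w)Kv-\eta_2(w)K^2v
\end{equation}
for two linear forms $\eta_1,\eta_2$ on $\F$ that vanish on constants.
This condition no longer involves the competitor.
It implies an algebraic condition on $K_p$ alone, which we state in terms of
\[
\Delta_p(f,g,h)\coloneqq\E_p\left[\det\begin{pmatrix}f&g&h\\Kf&Kg&Kh\\K^2f&K^2g&K^2h\end{pmatrix}\right].
\]
By symmetry of $K$, adding a constant to an argument does not change $\Delta_p$.

\begin{theorem}
\label{thm:obstruction}
Let $S$ be a proper rule that satisfies Assumption~\ref{asm:stein} at every $p\in\PP$.
If, for every $p\in\PP$, the form $\Delta_p$ is not identically zero, then $S$ is maximal.
\end{theorem}

\begin{proof}
If $K$ were a scalar on $\F_p$, then $\Delta_p$ would vanish, so Lemma~\ref{lem:torsion} applies.
It suffices to show that \eqref{eq:criterion} implies $\Delta_p=0$, for then every dominating rule has $ab\equiv0$.

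On trilinear forms on $\F_p$, let $K_i$ denote the operation of applying $K$ to the $i$-th argument.
These three operations commute.
With $T(f,g,h)\coloneqq\E_p[fgh]$, the Vandermonde formula gives
\[
\Delta_p=(K_1-K_2)(K_2-K_3)(K_3-K_1)T.
\]
The form $\Gamma(f,g,h)\coloneqq\ang{\Omega(f,g),h}-T(f,g,Kh)$ is symmetric in $(f,g)$, and by \eqref{eq:codazzi} also in $(g,h)$.
Hence the forms $R(f,g,h)\coloneqq\ang{N(f,g),h}$ and $R'(f,g,h)\coloneqq\ang{N(g,h),f}$ satisfy
\[
R=(K_1-K_2)(\Gamma+K_3T),\qquad R'=(K_2-K_3)(\Gamma+K_1T).
\]
Eliminating $\Gamma$ gives $\Delta_p=(K_2-K_3)R-(K_1-K_2)R'$.

By \eqref{eq:criterion}, $R=P_1-P_2$ and $R'=P_2-P_3$, where
\[
P_1\coloneqq\sum_{j=1}^2\eta_j(f)\ang{K^jg,h},\quad
P_2\coloneqq\sum_{j=1}^2\eta_j(g)\ang{K^jf,h},\quad
P_3\coloneqq\sum_{j=1}^2\eta_j(h)\ang{K^jf,g}.
\]
Since $K$ is symmetric, $(K_2-K_3)P_1=(K_3-K_1)P_2=(K_1-K_2)P_3=0$.
Therefore $\Delta_p=(K_3-K_1)P_2=0$.
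\end{proof}

On a finite space, condition \eqref{eq:criterion} is also sufficient.
A rule then has either no nontrivial improvement or a whole chain of them.
The proof is given in Appendix~\ref{app:criterion}.

\begin{theorem}
\label{thm:criterion}
Let $\X$ be finite, let $\PP$ be a convex open subset of the simplex, and let $S$ be a nondegenerate proper rule on $\PP$.
Suppose $K_p-\lambda$ has rank at least three on $\F_p$ for all $p\in\PP$ and $\lambda\in\R$.
The following are equivalent:
\begin{enumerate}
\item $S$ is not maximal;
\item there are smooth one-forms $\eta_1,\eta_2$ on $\PP$ such that \eqref{eq:criterion} holds everywhere;
\item $S$ is dominated by a family of strictly proper rules, totally ordered by domination, with the following property: for each $p\in\PP$ and $t>0$, exactly one member has Stein operator at $p$ proportional to $K_p(1+tK_p)^{-1}$.
\end{enumerate}
\end{theorem}

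The rank condition holds, for example, wherever $K_p$ has four distinct eigenvalues on $\F_p$.

\section{Calibrated scoring rules}
\label{sec:calibrated}

In this section, $\X$ is finite, and we describe the rules with $N=0$.
They are assembled from rules of independent interest.

We call a proper rule, possibly degenerate, \emph{calibrated} if the second Bartlett identity $G=\Sigma$ holds in every model.
By polarization, this means that $K_p$ is an orthogonal projection for every $p$.
When $G$ is nonsingular, this identity is what allows the score ratio statistic to be referred to a $\chi^2$ law without correction \citep{Dawid2016}.
It also matches the asymptotic spread of the generalized posterior of \citet{Bissiri2016} with the variance of the estimator.

\begin{theorem}
\label{thm:calibrated}
For a proper rule $S$, the following are equivalent:
\begin{enumerate}
\item $S$ is calibrated;
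\item there is an affine subspace $\mathcal M\subset\R^\X$ such that, for every $p\in\PP$, the function $e^{-S(\cdot,p)}$ maximizes $\E_p[\log q(X)]$ over the positive $q\in\mathcal M$;
\item $\E_p[\exp\{S(X,p)-S(X,p')\}]=1$ for all $p,p'\in\PP$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$: Put $q\coloneqq e^{-S(\cdot,p)}$ and $r\coloneqq p/q$, and write $y\cdot z\coloneqq\sum_xy(x)z(x)$.
Then $D_fq=q\,Kf$ and $D_hr=r(h-\E_p[h]-Kh)$.
Since $K$ is an orthogonal projection with centered range,
\begin{equation}
\label{eq:orth}
D_fq\cdot r=0,\qquad D_fq\cdot D_hr=0
\end{equation}
on all of $\PP$.
Differentiating the second identity gives
\[
C(f,g,h)\coloneqq D_fD_gq\cdot D_hr=-D_fq\cdot D_gD_hr.
\]
Thus $C$ is symmetric in all three arguments.
The first expression vanishes for $h\in\Ran K$, and the second for $f\in\Ker K$.
As $\F=\Ran K\oplus\Ker K$, it follows that $C=0$.
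Differentiating the first identity in \eqref{eq:orth} gives $D_fD_gq\cdot r=0$.

The vectors annihilated by $r$ and by all $D_hr$ form the space $L_p\coloneqq q\Ran K=\{D_fq\mid f\in\F\}$.
So the second derivatives of $q$ lie in the span $L_p$ of its first derivatives.
The dimension of $L_p$ is the trace of $K_p$, which is continuous and hence constant.
Along any path, a local frame of $L_p$ therefore solves a linear differential equation that preserves its span.
Thus $L_p$ is a fixed space $L$, and $q$ stays in one translate $\mathcal M$ of $L$.
By \eqref{eq:orth}, $\E_p[y/q]=0$ for $y\in L$.
This is the first-order condition for the concave problem in (2).

$(2)\Rightarrow(3)$: Use the first-order condition with $y=e^{-S(\cdot,p')}-e^{-S(\cdot,p)}$.

$(3)\Rightarrow(1)$: Differentiating twice in $p'$ at $p$ gives $\E_p[\Omega(f,f)+(Kf)^2]=0$.
By \eqref{eq:meanOmega}, this says that $\ang{f,Kf}=\norm{Kf}^2$.
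\end{proof}

Marginal and conditional likelihoods are the familiar examples.
Part (3) shows that first-order calibration in all models already makes $\exp\sum_{i\le n}\{S(X_i,p)-S(X_i,p')\}$ an exact martingale under $p$, just like a likelihood ratio.

In the next proposition, a field of operators that annihilate constants is viewed as an $\R^\X$-valued one-form on $\PP$.
The proof is given in Appendix~\ref{app:criterion}.

\begin{proposition}
\label{prp:torsionfree}
Let $S$ be a nondegenerate proper rule.
Suppose the distinct eigenvalues $\lambda_1,\dots,\lambda_m$ of $K_p$ on $\F_p$ have constant multiplicities on $\PP$, and let $Q_1,\dots,Q_m$ be the spectral projections.
Then $N\equiv0$ if and only if each $Q_i$ is the Stein operator of a calibrated rule $-\log q_i(x,p)$ and $\dd\lambda_i\wedge Q_i=0$.
In that case, for some function $k$ on $\X$,
\[
p(x)=k(x)\prod_{i=1}^mq_i(x,p),\qquad \dd S=-\sum_{i=1}^m\lambda_i\,\dd\log q_i.
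\]
\end{proposition}

The condition $\dd\lambda_i\wedge Q_i=0$ makes $\lambda_i$ constant unless $Q_i$ has rank one.
A torsion-free rule thus reweights the factors of a factorization of the likelihood.
Partial likelihood \citep{Cox1975} is based on factorizations of this kind.

\section{Examples}
\label{sec:examples}

In this section, we decide which of the standard rules are maximal.

\subsection{Score matching and local scoring rules}

Let $\X=\R^k$ and $\F=\R+C_c^\infty(\R^k)$, with any smooth $p_0>0$.
We consider local rules \citep{Parry2012,Ehm2012} of the form
\begin{equation}
\label{eq:localrule}
S(x,p)=\phi\bigl(x,\nabla\log p(x),\dots,\nabla^m\log p(x)\bigr),
\end{equation}
where $\phi$ is smooth.
The Hyv\"arinen score, which defines score matching, is $\operatorname{div}\nabla\log p+\frac12|\nabla\log p|^2$.
Its Stein operator is $Kf=-p^{-1}\operatorname{div}(p\nabla f)$.

\begin{theorem}
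\label{thm:local}
Every proper rule of the form \eqref{eq:localrule} that satisfies Assumption~\ref{asm:stein} on $\PP$ is maximal.
In particular, a rule that dominates the Hyv\"arinen score is equivalent to the Hyv\"arinen score or to the log score.
\end{theorem}

\begin{proof}
Fix $p$.
Then $K$ is a nonzero differential operator with smooth real coefficients and no term of order zero.
Let $\ell\ge1$ be its order.
Choose $\xi\in\R^k$ and a nonzero $\chi\in C_c^\infty$, $\chi\ge0$, such that the principal symbol $\kappa(x)$ of $K$ at $\xi$ has one strict sign on the support of $\chi$.
As $|t|\to\infty$, for $j=1,2$,
\[
K^j(\chi e^{it\xi\cdot x})=\{(it)^\ell\kappa\}^j\chi e^{it\xi\cdot x}+O(|t|^{j\ell-1}).
\]
Extend $\Delta_p$ trilinearly to complex functions.
Then
\[
\Delta_p\bigl(\chi e^{it\xi\cdot x},\chi e^{2it\xi\cdot x},\chi e^{-3it\xi\cdot x}\bigr)
=(it)^{3\ell}\,\delta_\ell\,\E_p[\chi^3\kappa^3]+O(|t|^{3\ell-1}),
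\]
where $\delta_\ell$ is the Vandermonde determinant of the distinct numbers $1$, $2^\ell$, and $(-3)^\ell$.
So $\Delta_p\ne0$, and Theorem~\ref{thm:obstruction} applies.

It remains to check Assumption~\ref{asm:stein} for the Hyv\"arinen score.
If $y\in L^2(p)$ is orthogonal to $K\F$, then $y$ is smooth by elliptic regularity, and $\operatorname{div}(p\nabla y)=0$.
Testing this equation against $\chi^2y$ gives $\E_p[\chi^2|\nabla y|^2]\le4\E_p[y^2|\nabla\chi|^2]$ for all $\chi\in C_c^\infty$.
Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $y$ is constant.
\end{proof}

Differential operators of positive order are unbounded.
By Proposition~\ref{prp:constants}, each of two inequivalent rules in Theorem~\ref{thm:local} is worse than the other by an arbitrarily large factor, for some linear function of the parameter in some exponential family with $d\le2$.
The Hyv\"arinen score plus any positive multiple of the log score can likewise be arbitrarily worse than the Hyv\"arinen score alone.

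\subsection{Pseudolikelihood and ratio matching}

Let $(\X,\mu)$ be the product of probability spaces $(\X_j,\mu_j)$, $j=1,\dots,k$, each of which can be split into two sets of positive measure.
Take $p_0=1$ and $\F=L^\infty(\mu)$.
We consider Stein operators of the form
\begin{equation}
\label{eq:jump}
K_pf(x)=\sum_{j=1}^k\int_{\X_j}\{f(x)-f(y_j,x_{-j})\}\,r_{p,j}(x,y_j)\,\mu_j(\dd y_j),
\end{equation}
where $x_{-j}$ omits the $j$-th coordinate and the rates $r_{p,j}$ are positive and bounded.
Pseudolikelihood has $r_{p,j}(x,y_j)=p(y_j\mid x_{-j})$.
Ratio matching on $\{\pm1\}^k$ is also of this form \citep[Section~5.2]{NagaiYano2026b}.

\begin{theorem}
\label{thm:jump}
If $k\ge3$, every proper rule whose Stein operators have the form \eqref{eq:jump} is maximal.
\end{theorem}

\begin{proof}
The operator $K$ preserves $\F$ and is bounded and symmetric on $L^2(p)$.
Since $\E_p[K(f^2)]=0$ for $f\in\F$,
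\[
2\ang{f,Kf}=\sum_{j=1}^k\E_p\int_{\X_j}\{f(X)-f(y_j,X_{-j})\}^2\,r_{p,j}(X,y_j)\,\mu_j(\dd y_j).
\]
This identity extends to $L^2(p)$.
So the kernel of $K$ consists of the constants, and Assumption~\ref{asm:stein} holds.

Splitting the first three factors divides $\X$ into eight cells $A_\epsilon$, $\epsilon\in\{0,1\}^3$.
For $j=1,2$, the function $K^j1_{A_\epsilon}$ vanishes on the cells at Hamming distance more than $j$ from $\epsilon$.
It has strict sign $(-1)^j$ on the cells at distance exactly $j$.
Let $f,g,h$ be the indicators of $A_{000},A_{100},A_{111}$.
Five of the six terms of the determinant vanish, and
\[
\Delta_p(f,g,h)=-\E_p[g\,Kf\,K^2h]>0.
\]
Theorem~\ref{thm:obstruction} now gives the result.
\end{proof}

\subsection{Power, pseudo-spherical, and noise contrastive scores}

Let $\F=L^\infty(\mu)$ and let $p_0$ be bounded.
Fix $\gamma,\nu>0$ and a noise density $\pi>0$.
Consider
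\begin{align*}
S_1(x,p)&\coloneqq-\frac{p(x)^\gamma}{\gamma}+\frac1{1+\gamma}\int p^{1+\gamma}\,\dd\mu,\\
S_2(x,p)&\coloneqq-\frac{\kappa(p)\,p(x)^\gamma}{\gamma},\qquad\kappa(p)\coloneqq\Bigl(\int p^{1+\gamma}\,\dd\mu\Bigr)^{-\gamma/(1+\gamma)},\\
S_3(x,p)&\coloneqq\log\Bigl(1+\frac{\nu\pi(x)}{p(x)}\Bigr)+\nu\int\pi\log\Bigl(1+\frac{p}{\nu\pi}\Bigr)\dd\mu.
\end{align*}
The first is the density power score \citep{Basu1998}, which is the Brier score when $\gamma=1$.
The second is the pseudo-spherical score \citep{Fujisawa2008}.
The third is the noise contrastive score \citep{Gutmann2010}, in the form without a nuisance parameter given by \citet[Section~5.4]{NagaiYano2026b}.

Let $\Phi_1(y)\coloneqq\int_0^y(1+t^\gamma)^{-1}\dd t$ and $\Phi_2(y)\coloneqq y-\Phi_1(y)$.
For $c>0$, define $\sigma_i(p)>0$ and $\rho(p)>1$ by
\begin{equation}
\label{eq:implicit}
\int\Phi_i\Bigl(\frac p{\sigma_i}\Bigr)\dd\mu=c,\qquad
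\nu\int\pi\log\Bigl(1+\frac{p}{\nu\rho\pi}\Bigr)\dd\mu+\log\Bigl(1-\frac1\rho\Bigr)=-\frac1c.
\end{equation}
For the first equation we require $c<\mu(\X)\Phi_i(\infty)$; its left-hand side decreases strictly in $\sigma_i$ from this bound to $0$.
The left-hand side of the second has derivative at least $\{\rho(\rho-1)\}^{-1}-\rho^{-2}>0$ and increases from $-\infty$ to $0$.
Hence the solutions exist and are unique.
Put
\begin{align*}
S_{1,c}(x,p)&\coloneqq-\gamma^{-1}\log\{p(x)^\gamma+\sigma_1(p)^\gamma\},\\
S_{2,c}(x,p)&\coloneqq-\gamma^{-1}\log\{1+p(x)^\gamma/\sigma_2(p)^\gamma\},\\
S_{3,c}(x,p)&\coloneqq\log\{1+\nu\rho(p)\pi(x)/p(x)\}-\log\{\rho(p)-1\}.
\end{align*}

\begin{theorem}
\label{thm:explicit}
For $i=1,2,3$, the rule $S_{i,c}$ is strictly proper and dominates $S_i$.
In every model, it strictly increases the information \eqref{eq:loss} in each direction in which $S_i$ loses information.
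If $c<c'$, then $S_{i,c'}$ dominates $S_{i,c}$.
\end{theorem}

\begin{proof}
As functions of $\log p$, the integrands in \eqref{eq:implicit} have derivatives of every order bounded by multiples of $p$.
By the implicit function theorem, $\sigma_i(p_f)$ and $\rho(p_f)$ are $C^\infty$ functions of $f\in L^\infty$.
So all six rules are smooth, also in the sense required by Lemma~\ref{lem:basic}(2).
Let $K$ and $B$ be the Stein operators of $S_i$ and $S_{i,c}$, and let $f,g\in\F_p$.

\emph{Case $i=1$.}
Here $Kg=p^\gamma g-m$, where $m\coloneqq\E_p[p^\gamma g]$.
Let $u\coloneqq\sigma_1^\gamma/(p^\gamma+\sigma_1^\gamma)$ and $\tau\coloneqq D_f\log\sigma_1$.
Differentiating $S_{1,c}$ and \eqref{eq:implicit} gives
\[
Bf=f-u(f-\tau),\qquad\E_p[u(f-\tau)]=0.
\]
For $f=(K+\sigma_1^\gamma)g$, we have $u(f+m)=\sigma_1^\gamma g$, which is centered.
So $\tau=-m$ and $Bf=Kg$.

\emph{Case $i=2$.}
Here $Kg=\kappa p^\gamma(g-\E_p[p^\gamma g]/\E_p[p^\gamma])$.
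With $u\coloneqq p^\gamma/(p^\gamma+\sigma_2^\gamma)$ and $\tau\coloneqq D_f\log\sigma_2$,
\[
Bf=u(f-\tau),\qquad\E_p[u(f-\tau)]=0.
\]
The function $f=(K+\kappa\sigma_2^\gamma)g$ differs from $Kg/u$ by a constant.
Since $Kg$ is centered, that constant is $\tau$, and $Bf=Kg$.

\emph{Case $i=3$.}
Here $Kg=wg-m$, where $w\coloneqq\nu\pi/(p+\nu\pi)$ and $m\coloneqq\E_p[wg]$.
With $u\coloneqq\nu\rho\pi/(p+\nu\rho\pi)$, $s\coloneqq1/(\rho-1)$, and $\tau\coloneqq D_f\log\rho$,
\[
Bf=u(f-\tau)+(1+s)\tau,\qquad\E_p[u(f-\tau)]=-(1+s)\tau.
\]
The second equation determines $\tau$, because $\E_p[u]<1$.
We have $u(w+s)=(1+s)w$.
For $f=(K+s)g$, this gives $u(f+m)=(1+s)wg$.
So $\tau=-m$ and $Bf=(1+s)Kg$.

In each case, $K$ and $B$ are bounded for the $L^2$ norm, and $K$ is self-adjoint, positive, and injective on $L_0^2(p)$.
Thus $B$ is a positive multiple of $K(K+s)^{-1}$, where $s$ is $\sigma_1^\gamma$, $\kappa\sigma_2^\gamma$, or $1/(\rho-1)$.
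Lemma~\ref{lem:basic}(2) gives strict propriety.
The right-hand side of \eqref{eq:residual} is $s(K+s)^{-1}e$, whose norm is less than $\norm{e}$ unless $e=0$.
Finally, $s$ decreases in $c$ at every $p$, so Corollary~\ref{cor:path} gives the last assertion.
\end{proof}

Since these operators are bounded, the variance comparison extends to models with scores in $L^2(p)$.
The new rules are equivalent neither to $S_i$ nor to the log score, as soon as $K_p$ is not a scalar on $\F_p$ for some $p$.

\begin{remark}[Connection to robust estimation]
The rules $S_{1,c}$ and $S_{2,c}$ weight the Fisher score by $p^\gamma/(p^\gamma+\sigma_i^\gamma)$.
In the tails this has the same order as the weight $p^\gamma$ of the original rules, so a bounded influence function stays bounded, although the bound may grow.
Logistic weights of this type, with a fixed tuning constant, appear in \citet{Eguchi2001}.
The uniform improvement comes from letting that constant depend on $p$ through \eqref{eq:implicit}.
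\end{remark}

\section{Conclusion}

We have described the efficiency order on smooth proper scoring rules through their Stein operators.
The uniform improvements of a Stein operator are resolvent transforms, and its torsion governs whether they come from a loss function.
For score matching, and for pseudolikelihood and ratio matching with at least three variables, they do not.
A uniform gain short of maximum likelihood then requires an estimating equation that is not derived from a scoring rule, or a method adapted to the model.
For the power, pseudo-spherical, and noise contrastive scores, better losses exist and are explicit.

Our comparisons concern correctly specified models.
We have proved the sufficiency of \eqref{eq:criterion} only on finite spaces under a rank condition, and we have not listed all of its solutions with $N\ne0$.

\begin{thebibliography}{99}

\bibitem[Basu et~al.(1998)]{Basu1998}
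A.~Basu, I.~R. Harris, N.~L. Hjort, and M.~C. Jones.
Robust and efficient estimation by minimising a density power divergence.
\emph{Biometrika}, 85:549--559, 1998.

\bibitem[Besag(1975)]{Besag1975}
J.~Besag.
Statistical analysis of non-lattice data.
\emph{The Statistician}, 24:179--195, 1975.

\bibitem[Bissiri et~al.(2016)]{Bissiri2016}
P.~G. Bissiri, C.~C. Holmes, and S.~G. Walker.
A general framework for updating belief distributions.
\emph{Journal of the Royal Statistical Society, Series B}, 78:1103--1130, 2016.

\bibitem[Bloomfield and Watson(1975)]{Bloomfield1975}
P.~Bloomfield and G.~S. Watson.
The inefficiency of least squares.
\emph{Biometrika}, 62:121--128, 1975.

\bibitem[Bolsinov et~al.(2022)]{Bolsinov2022}
A.~V. Bolsinov, A.~Yu. Konyaev, and V.~S. Matveev.
Nijenhuis geometry.
\emph{Advances in Mathematics}, 394:108001, 2022.

\bibitem[Bre\v{s}ar and \v{S}emrl(1999)]{Bresar1999}
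M.~Bre\v{s}ar and P.~\v{S}emrl.
On locally linearly dependent operators and derivations.
\emph{Transactions of the American Mathematical Society}, 351:1257--1275, 1999.

\bibitem[Bryan et~al.(2024)]{Bryan2024}
J.~Bryan, H.~Zhou, and D.~Li.
Subscedastic weighted least squares estimates.
arXiv preprint, 2024.

\bibitem[Cox(1975)]{Cox1975}
D.~R. Cox.
Partial likelihood.
\emph{Biometrika}, 62:269--276, 1975.

\bibitem[Csisz\'ar et~al.(1990)]{Csiszar1990}
I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton, and G.~Simonyi.
Entropy splitting for antiblocking corners and perfect graphs.
\emph{Combinatorica}, 10:27--40, 1990.

\bibitem[Dawid et~al.(2016)]{Dawid2016}
A.~P. Dawid, M.~Musio, and L.~Ventura.
Minimum scoring rule inference.
\emph{Scandinavian Journal of Statistics}, 43:123--138, 2016.

\bibitem[Eguchi and Kano(2001)]{Eguchi2001}
S.~Eguchi and Y.~Kano.
Robustifying maximum likelihood estimation.
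Research memorandum, The Institute of Statistical Mathematics, 2001.

\bibitem[Ehm and Gneiting(2012)]{Ehm2012}
W.~Ehm and T.~Gneiting.
Local proper scoring rules of order two.
\emph{The Annals of Statistics}, 40:609--637, 2012.

\bibitem[Fujisawa and Eguchi(2008)]{Fujisawa2008}
H.~Fujisawa and S.~Eguchi.
Robust parameter estimation with a small bias against heavy contamination.
\emph{Journal of Multivariate Analysis}, 99:2053--2081, 2008.

\bibitem[Godambe(1960)]{Godambe1960}
V.~P. Godambe.
An optimum property of regular maximum likelihood estimation.
\emph{The Annals of Mathematical Statistics}, 31:1208--1211, 1960.

\bibitem[Gutmann and Hyv\"arinen(2010)]{Gutmann2010}
M.~U. Gutmann and A.~Hyv\"arinen.
Noise-contrastive estimation: A new estimation principle for unnormalized statistical models.
In \emph{AISTATS}, pages 297--304, 2010.

\bibitem[Hinton(2002)]{Hinton2002}
G.~E. Hinton.
Training products of experts by minimizing contrastive divergence.
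\emph{Neural Computation}, 14:1771--1800, 2002.

\bibitem[Hyv\"arinen(2005)]{Hyvarinen2005}
A.~Hyv\"arinen.
Estimation of non-normalized statistical models by score matching.
\emph{Journal of Machine Learning Research}, 6:695--709, 2005.

\bibitem[Hyv\"arinen(2007)]{Hyvarinen2007}
A.~Hyv\"arinen.
Some extensions of score matching.
\emph{Computational Statistics \& Data Analysis}, 51:2499--2512, 2007.

\bibitem[Jones et~al.(2001)]{Jones2001}
M.~C. Jones, N.~L. Hjort, I.~R. Harris, and A.~Basu.
A comparison of related density-based minimum divergence estimators.
\emph{Biometrika}, 88:865--873, 2001.

\bibitem[Koehler et~al.(2023)]{Koehler2023}
F.~Koehler, A.~Heckett, and A.~Risteski.
Statistical efficiency of score matching: The view from isoperimetry.
In \emph{ICLR}, 2023.

\bibitem[Kruskal(1968)]{Kruskal1968}
W.~Kruskal.
When are Gauss--Markov and least squares estimators identical? A coordinate-free approach.
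\emph{The Annals of Mathematical Statistics}, 39:70--75, 1968.

\bibitem[Larsson et~al.(2025)]{Larsson2025}
M.~Larsson, A.~Ramdas, and J.~Ruf.
The numeraire e-variable and reverse information projection.
\emph{The Annals of Statistics}, 53, 2025.

\bibitem[Marlin and de~Freitas(2011)]{Marlin2011}
B.~M. Marlin and N.~de~Freitas.
Asymptotic efficiency of deterministic estimators for discrete energy-based models: Ratio matching and pseudolikelihood.
In \emph{UAI}, pages 497--505, 2011.

\bibitem[Nagai and Yano(2026a)]{NagaiYano2026a}
M.~Nagai and K.~Yano.
The geometry of Stein's method of moments: A canonical decomposition via score matching.
arXiv:2603.12843, 2026a.

\bibitem[Nagai and Yano(2026b)]{NagaiYano2026b}
M.~Nagai and K.~Yano.
A unified approach for estimation of unnormalized models via Stein operators.
arXiv:2610.29510, 2026b.

\bibitem[Nijenhuis(1951)]{Nijenhuis1951}
A.~Nijenhuis.
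$X_{n-1}$-forming sets of eigenvectors.
\emph{Indagationes Mathematicae}, 13:200--212, 1951.

\bibitem[Pabbaraju et~al.(2023)]{Pabbaraju2023}
C.~Pabbaraju, D.~Rohatgi, A.~Sevekari, H.~Lee, A.~Moitra, and A.~Risteski.
Provable benefits of score matching.
arXiv:2306.01993, 2023.

\bibitem[Parry et~al.(2012)]{Parry2012}
M.~Parry, A.~P. Dawid, and S.~Lauritzen.
Proper local scoring rules.
\emph{The Annals of Statistics}, 40:561--592, 2012.

\end{thebibliography}

\clearpage
\appendix

\section{Proof of Proposition~\ref{prp:constants}}
\label{app:constants}

By \eqref{eq:loss}, the hypothesis says that
\begin{equation}
\label{eq:constant}
\norm{\Pi_{KV}v}^2\le C\norm{\Pi_{BV}v}^2\qquad(v\in V,\ \dim V\le2).
\end{equation}

\emph{Boundedness.}
Since $K$ is injective on $\F_p$ and $B$ is not a multiple of it, there is $w\in\F_p$ such that $Kw$ and $Bw$ are linearly independent.
Choose $v_0\in\F_p$ with $\ang{v_0,Bw}=0$ and $\ang{v_0,Kw}=1$.
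Suppose $B$ is unbounded.
Then there are $v_n\in\F_p$ with $v_n\to v_0$ and $\norm{Bv_n}\to\infty$.
The unit vectors $u_n\coloneqq Bv_n/\norm{Bv_n}$ tend weakly to zero, because $\ang{Bv_n,g}=\ang{v_n,Bg}$ is bounded for each $g\in\F$.
Therefore $\ang{u_n,Bw}$, $\ang{v_n,u_n}$, and $\ang{v_n,Bw}$ all tend to zero.
For $V_n\coloneqq\spn\{v_n,w\}$, this gives $\Pi_{BV_n}v_n\to0$.
But $\norm{\Pi_{KV_n}v_n}\ge\ang{v_n,Kw}/\norm{Kw}\to1/\norm{Kw}$, which contradicts \eqref{eq:constant}.

\emph{Comparison with maximum likelihood.}
Let $\lambda_*>0$.
It suffices to find $\delta>0$ with $\ang{v,Bv}\ge\delta\norm{v}^2$ on $\F_p$, since then
\[
\norm{\Pi_{BV}v}\ge\frac{\ang{v,Bv}}{\norm{Bv}}\ge\frac{\delta}{\norm{B}}\norm{v}.
\]
Suppose there is no such $\delta$.
Then $\F_p$ is infinite-dimensional; fix a three-dimensional subspace $W$ and a unit vector $z\in W$.
Let $\varepsilon>0$ be small.
Since $\norm{Bv}^2\le\norm{B}\ang{v,Bv}$, there is a unit vector $v_0\in\F_p$ with $\norm{Bv_0}\le\varepsilon^4$.
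By Assumption~\ref{asm:stein}, there is $w_0\in\F_p$ with $\norm{Kw_0-v_0}\le\varepsilon$, and then $\norm{w_0}\le2/\lambda_*$.

Put $v\coloneqq v_0+\varepsilon^2z$.
Choose a unit vector $z'\in W$ such that $Bz'$ is orthogonal to $Bv$ and $Bw_0$.
Put $w\coloneqq w_0+\varepsilon z'$ and $V\coloneqq\spn\{v,w\}$.
Then $\norm{Kw-v}=O(\varepsilon)$, so $\norm{\Pi_{KV}v}\to1$ as $\varepsilon\to0$.

On the other hand, $\norm{Bv}$ is of exact order $\varepsilon^2$, and $\ang{v,Bv}=O(\varepsilon^4)$.
Let $y=Bw-tBv$ be the component of $Bw$ orthogonal to $Bv$; here $t=O(\varepsilon^{-2})$.
From $\ang{y,Bz'}=\varepsilon\norm{Bz'}^2$ we get $\norm{y}\ge\varepsilon\norm{Bz'}$, and $\norm{Bz'}$ is bounded away from zero on the unit sphere of $W$.
Also $\ang{v,y}=\ang{Bv,w}-t\ang{v,Bv}=O(\varepsilon^2)$.
Hence
\[
\norm{\Pi_{BV}v}^2=\frac{\ang{v,Bv}^2}{\norm{Bv}^2}+\frac{\ang{v,y}^2}{\norm{y}^2}=O(\varepsilon^2),
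\]
which again contradicts \eqref{eq:constant}.
\qed

\section{Proofs of Theorem~\ref{thm:criterion} and Proposition~\ref{prp:torsionfree}}
\label{app:criterion}

In this section, $\X$ is finite.
At a given $p$, let $e_1,\dots,e_n$ be a basis of $\F_p$ with $Ke_i=\lambda_ie_i$, the eigenvalues being repeated according to multiplicity.
The rank condition in Theorem~\ref{thm:criterion} says that, after any two indices are removed, the remaining $\lambda_i$ take at least two values.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
$(3)\Rightarrow(1)$: Since $K$ is not a scalar on $\F_p$, the operator $K(1+tK)^{-1}$ is proportional neither to $K$ nor to the identity.

$(1)\Rightarrow(2)$: The linear map that sends $(\eta_1,\eta_2)$ to the right-hand side of \eqref{eq:criterion} is injective.
Indeed, for $(v,w)=(e_i,e_j)$ with $j\ne i$, the coefficient of $e_j$ is $\lambda_j\{\eta_1(e_i)+\lambda_j\eta_2(e_i)\}$, and $\lambda_j$ takes at least two positive values.
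So this map has a left inverse that depends smoothly on $p$.

Let $S'$ dominate $S$ and be equivalent neither to $S$ nor to the log score.
The operator $M=aK+b$ is invertible on $\F_p$, because $BM=K$.
Applying the left inverse to \eqref{eq:key} shows that $\dd a$ and $\dd b$ are each $ab$ times a smooth one-form.
The same is then true of $\dd(ab)$.
By uniqueness for linear differential equations along paths, $ab$ vanishes everywhere or nowhere.
Lemma~\ref{lem:torsion} excludes the first case.
Dividing \eqref{eq:key} by $ab$ gives (2).

$(2)\Rightarrow(3)$: We solve \eqref{eq:key} for $a$ and $b$.
On $\PP\times(0,\infty)^2$, with coordinates $(p,a,b)$, put $M\coloneqq aK+b$ and $B\coloneqq KM^{-1}$.
Given one-forms $\alpha,\beta$ on $\PP$ that depend smoothly on $(a,b)$, define the vector fields
\[
\nabla_f\coloneqq D_f+\alpha(f)\,\partial_a+\beta(f)\,\partial_b\qquad(f\in\F).
\]
Applying $\nabla_f$ to $BMw=Kw$ gives
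\[
(\nabla_fB)Mw=\Omega(f,w)-B\{a\Omega(f,w)+\alpha(f)Kw+\beta(f)w\}.
\]
Put $f=Mv$ and antisymmetrize in $v,w\in\F_p$.
With $Z\coloneqq\alpha(Mv)Kw+\beta(Mv)w-\alpha(Mw)Kv-\beta(Mw)v$, we get
\begin{equation}
\label{eq:closed}
\begin{split}
(\nabla_{Mv}B)Mw-(\nabla_{Mw}B)Mv&=aN(v,w)-B\{a^2N(v,w)+Z\}\\
&=M^{-1}\{abN(v,w)-KZ\}.
\end{split}
\end{equation}
Now choose
\[
\alpha(f)\coloneqq ab\,\eta_2(M^{-1}f),\qquad\beta(f)\coloneqq ab\,\eta_1(M^{-1}f).
\]
By \eqref{eq:criterion}, the right-hand side of \eqref{eq:closed} vanishes.
Hence
\begin{equation}
\label{eq:symmetric}
(\nabla_fB)g=(\nabla_gB)f\qquad(f,g\in\F).
\end{equation}

We next show that the fields $\nabla_f$ commute.
Since the $D_f$ commute, $[\nabla_f,\nabla_g]=F(f,g)\partial_a+H(f,g)\partial_b$ for alternating forms $F$ and $H$.
By \eqref{eq:symmetric}, with sums over cyclic permutations of $(f,g,h)$,
\[
\sum_{\mathrm{cyc}}[\nabla_f,\nabla_g](Bh)=\sum_{\mathrm{cyc}}\nabla_f\{(\nabla_gB)h-(\nabla_hB)g\}=0.
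\]
We have $\partial_aB=-K^2M^{-2}$ and $\partial_bB=-KM^{-2}$, and $KM^{-2}$ is injective on $\F_p$.
Therefore
\[
\sum_{\mathrm{cyc}}\{F(f,g)Kh+H(f,g)h\}=0\qquad(f,g,h\in\F_p).
\]
Take $(f,g,h)=(e_i,e_j,e_l)$ with distinct indices.
The coefficient of $e_l$ gives $F(e_i,e_j)\lambda_l+H(e_i,e_j)=0$.
By the rank condition, this holds for two different values of $\lambda_l$.
Thus $F=H=0$.

By the Frobenius theorem, the system $\dd a=\alpha$, $\dd b=\beta$ has a unique local solution through every point.
For $f\in\F_p$,
\[
|\alpha(f)|/a\le\norm{\eta_2}\,\norm{f},\qquad
|\beta(f)|/b\le\norm{\eta_1}\,\norm{f}/\lambda_{\min},
\]
uniformly in $(a,b)$.
So $\log a$ and $\log b$ stay bounded along every smooth path $[0,1]\to\PP$, and solutions can be continued along every such path.
Since $\PP$ is convex, each local solution extends to positive smooth functions $a,b$ on $\PP$.

Along a solution, \eqref{eq:symmetric} says that the $\R^\X$-valued one-form $B$ is closed.
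Hence $Bf=-D_fS'$ for some smooth $S'$.
By Lemma~\ref{lem:basic}(2), $S'$ is strictly proper, and by Theorem~\ref{thm:order}, it dominates $S$.

Its Stein operator is $b^{-1}K(1+tK)^{-1}$ with $t\coloneqq a/b$.
This ratio satisfies a differential equation of its own:
\[
D_f\log t=(\eta_2-t\eta_1)\bigl((1+tK)^{-1}f\bigr).
\]
Thus the functions $t$ of two solutions either coincide or are strictly ordered on all of $\PP$.
The system is invariant under $(a,b)\mapsto(ca,cb)$ for constant $c>0$, so we may normalize $b=1$ at one fixed density.
Choose one rule $S'$ for each normalized solution.
Exactly one of them has a prescribed value of $t$ at a prescribed $p$, and Corollary~\ref{cor:path} orders them totally.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:torsionfree}]
Identity \eqref{eq:closed} does not use the rank condition.
Apply it with $\alpha=\beta=0$, $a=1$, and $b=s$.
It shows that $N\equiv0$ if and only if the one-form
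\[
B_s\coloneqq K(K+s)^{-1}=\sum_{i=1}^m\frac{\lambda_i}{\lambda_i+s}\,Q_i
\]
is closed for every constant $s>0$; here the $\lambda_i$ are the distinct eigenvalues.
They and the $Q_i$ are smooth, since the multiplicities are constant.
We have
\[
\dd B_s=\sum_{i=1}^m\left\{\frac{s}{(\lambda_i+s)^2}\,\dd\lambda_i\wedge Q_i+\frac{\lambda_i}{\lambda_i+s}\,\dd Q_i\right\}.
\]
At each $p$, this is a rational function of $s$.
Comparing its double poles and then its simple poles shows that it vanishes identically if and only if $\dd\lambda_i\wedge Q_i=0$ and $\dd Q_i=0$ for all $i$.
On the convex set $\PP$, the form $Q_i$ is closed if and only if $Q_i=\dd\log q_i$ for some positive $q_i$.
The rule $-\log q_i$ is then proper by Lemma~\ref{lem:basic}(2), and it is calibrated because $Q_i$ is an orthogonal projection.
The two formulas in the proposition follow from $\sum_iQ_i=\dd\log p$ and $\sum_i\lambda_iQ_i=-\dd S$.
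\end{proof}

\end{document}
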